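# Certificate Size versus Hypothesis Size for Monotone, Unate and Horn CNF

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many labeled examples are needed to certify that a function requiring more than $p$ clauses cannot be written with $m$ clauses. This quantity governs exact learning with hypotheses of size $p$. For monotone and unate CNF over $n$ variables, with $m\le p\le 2^{n/4}$ and $k=\lfloor\log_n p\rfloor$, we show that it is

$$m\cdot\max\{\,m^{1/(k+1)},\ n(m/p)^{1/k}\,\},$$

where the second term is omitted if $k=0$. The formula is correct up to a factor depending only on $k$, and also up to a factor polylogarithmic in $m$. Polynomially larger hypotheses reduce the known quadratic certificates to size $O(m^{1+\epsilon})$ for any fixed $\epsilon>0$.

Horn CNF behaves differently. For every polynomial $p\ge m(n+1)$, all large $n$, and $\log^2 n\le m\le 2^{n^c}$, its certificate size is $\Theta(m^2)$. Here $c>0$ is an absolute constant. The results hold for interpretations and for entailment. They answer two questions of Arias, Feigelson, Khardon and Servedio.

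## 1 Introduction

In exact learning from membership and equivalence queries (Angluin, 1988), the learner is normally allowed hypotheses that are polynomially larger than the target. Suppose that targets have $m$ clauses and hypotheses may have $p$ clauses. Hegedűs (1995) and Hellerstein et al. (1996) showed that polynomially many queries suffice exactly when every function that is too complex to be a hypothesis has a polynomial size *certificate*. A certificate is a set of examples on which the function disagrees with every possible target.

Arias, Feigelson, Khardon, and Servedio (2004) studied the size of these certificates for the basic propositional classes. They proved an upper bound of $O(m\min\{m,n\})$ for monotone and unate CNF. For Horn CNF with $p=m(n+1)$ they proved an upper bound of $\binom{m+1}{2}+m+1$. Their lower bounds are $\binom{m+1}{2}+m+1$ for $p<n$, and $\Omega(mn)$ for $p=m>n$. They left two questions about these classes open. What happens under the usual polynomial expansion of the hypothesis, which neither lower bound covers? And for Horn CNF with $m>n$, is the right bound $mn$ or $m^2$? This paper answers both.

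For monotone and unate CNF we determine the dependence on all three parameters, for $m\le p\le 2^{n/4}$. Our bounds match up to a constant when $p$ is at most a fixed power of $n$, and up to a polylogarithmic factor in $m$ otherwise. The two earlier lower bounds turn out to be the extreme cases of a staircase. For $m<n$, the certificate size has order $m^2$ at $p=m$, order $m^{3/2}$ at $p=mn$, order $m^{4/3}$ at $p=mn^2$, and so on. The construction rests on a lemma showing that every large set of assignments is split into many parts by a shallow decision tree. The lower bound extends to hypergraphs the fact that a graph with $t$ edges can be colored with $O(\sqrt t)$ colors.

For Horn CNF there is no such saving. Certificates need $\Omega(m^2)$ examples as long as $\log p\le\min\{m,n\}/(\log m)^C$, for an absolute constant $C$. The hard function is a Horn theory that performs erasure decoding. Some restriction on $\log p$ in terms of $m$ is necessary, since we also give subquadratic certificates once $p\ge 2^m mn$.

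The algorithm of Angluin, Frazier, and Pitt (1992) learns Horn CNF with $O(m^2n)$ queries. Our bound implies that no deterministic learner with polynomial size CNF hypotheses achieves $m^{2-\epsilon}\mathrm{poly}(n)$. This remains true if the learner may also ask entailment and closure queries.

The closest earlier work is that of Arias et al. (2004). We use their pigeonhole argument, their view of lower bounds as coloring problems, and their translation to entailment. Hellerstein and Kletenik (2013) study sets of negative examples no two of which falsify a common implicate, and such sets underlie both their certificates and ours. Hellerstein et al. (2012) give subexponential certificates for general DNF when the hypotheses are subexponential. Tools from combinatorics and coding theory are credited where they are used.

## 2 Preliminaries

### 2.1 Representation Classes

There are $n\ge2$ variables, and an assignment is identified with the set of variables that it makes true. Logarithms are to base 2 unless indicated. The *size* of a CNF is its number of clauses. For a class $\mathcal R$, we write $|f|_{\mathcal R}$ for the least size of a representation of $f$ in $\mathcal R$, and set it to $\infty$ if there is none.

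A CNF is *monotone* if all its literals are positive and *anti-monotone* if all are negative. It is *unate* if no variable occurs with both signs, and *Horn* if no clause has two positive literals. We write Horn clauses as $s\to v$ or $s\to\texttt{false}$, where the *antecedent* $s$ is a set of variables.

We use some standard facts. The prime implicates of a function in one of these four classes form a CNF of the same class. Hence its size in the class equals its size as an unrestricted CNF. The size of an anti-monotone function is the number of its minimal negative assignments. A function is Horn exactly when its positive assignments are closed under intersection (McKinsey, 1943). Finally, for an arbitrary clause,

$$\text{if $x$ and $y$ falsify the clause, then so does every $z$ with } x\cap y\subseteq z\subseteq x\cup y. \tag{1}$$

### 2.2 Learning with Queries and Certificates

A membership query returns the value of the target on an assignment. An equivalence query presents a hypothesis and returns either `Yes` or an assignment on which the hypothesis is wrong. The learner must eventually receive `Yes`.

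**Definition 2.1** *An* $m$-certificate *for $f$ with respect to $\mathcal R$ is a set $Q$ of assignments such that no expression in $\mathcal R$ of size at most $m$ agrees with $f$ on $Q$. For integers $1\le m\le p$, let $CS_{\mathcal R}(m,n,p)$ be the least $q$ such that every $f$ on $n$ variables with $|f|_{\mathcal R}>p$ has an $m$-certificate of size at most $q$.*

Clearly $CS_{\mathcal R}$ does not increase with $p$. Our bounds use the following quantity.

**Definition 2.2** *For $1\le m\le p$ let $k=\lfloor\log_n p\rfloor$ and*

$$w=w(m,n,p)=\max_{j\ge1}\ \min\{\,m^{1/j},\ n(m/p)^{1/j}\,\},$$

*where $j$ ranges over the integers.*

For $j\le k$ the minimum is the second term, which is nondecreasing in $j$. For $j>k$ it is the first term, which is nonincreasing. So the maximum is attained at $j=k$ or $j=k+1$, and

$$w=\max\{\,m^{1/(k+1)},\ n(m/p)^{1/k}\,\}, \tag{2}$$

with the second term omitted if $k=0$. Note that $1\le w\le\min\{m,n\}$.

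## 3 Certificates for monotone and unate CNFs

The quadratic construction of Arias et al. takes any $m+1$ clauses of $f$ and separates every pair of them. When $f$ has many more than $m$ clauses we can choose ones that are cheaper to separate. We make the choice with a decision tree.

A decision tree tests one variable at each internal node. It partitions a set $\mathcal F$ of assignments according to the leaf that they reach. We call the nonempty classes its *parts*.

**Lemma 3.1** *Let $s\ge1$ and $1\le W\le n/2$ be integers, and let $\mathcal F$ be a set of $M\le ns$ assignments. There is a decision tree of depth at most $2W$ whose parts $\mathcal F_1,\mathcal F_2,\dots$ satisfy*

$$\sum_i\min\{|\mathcal F_i|,s\}\ \ge\ MW/n.$$

**Proof:** Define the *excess* of a part of size $a$ as $\max\{a-s,0\}$. The sum in the lemma equals $M$ minus the total excess.

Consider a part of size $a>s$. Give each variable its majority value in this part. All members of the part but at most one differ from the resulting assignment in some variable. Therefore some variable splits the part into sizes $b\le a-b$ with $b\ge(a-1)/n$. We check how much this split reduces the excess.

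- If $b\ge s$, the reduction is $s\ge a/n$.
- If $b<s\le a-b$, the reduction is $b$.
- If $a-b<s$, the reduction is $a-s$.

In each case the reduction is at least $(a-s)/n$. Thus one more level of the tree, splitting all parts larger than $s$, multiplies the total excess by at most $1-1/n$. After $2W$ levels the excess is at most $Me^{-2W/n}\le M(1-W/n)$, where we used $W/n\le1/2$. ■

**Lemma 3.2** *Let $j\ge1$ and $1\le W\le n$ be integers. Every set of $M$ assignments has a decision tree of depth at most $2jW$ with at least*

$$\min\{\,W^j,\ M(W/n)^{j-1}\,\}$$

*parts.*

**Proof:** If $W>n/2$, test all variables and obtain $M$ parts. Otherwise we use induction on $j$. Write the required number of parts as $\min\{M,Wn^{j-1}\}\cdot(W/n)^{j-1}$.

For $j=1$, keep splitting any part with at least two members until there are $\min\{M,W\}$ parts. This takes fewer than $W$ splits.

For $j\ge2$ we may assume $M\le Wn^{j-1}$. Indeed, we can discard the surplus assignments, and restoring them does not reduce the number of parts. Apply Lemma 3.1 with $s=Wn^{j-2}$. Below each part attach the tree given by the induction hypothesis. The depth is at most $2jW$, and the number of parts is at least

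$$\sum_i\min\{|\mathcal F_i|,s\}\,(W/n)^{j-2}\ \ge\ M(W/n)^{j-1}.\qquad ■$$

The next lemma turns a tree into a certificate. The certificate excludes all small CNFs, whatever the signs of their literals.

**Lemma 3.3** *Let $f$ be anti-monotone. Suppose that a decision tree of depth $h$ splits the minimal negative assignments of $f$ into more than $m$ parts. Then $f$ has an $m$-certificate with respect to unrestricted CNF of size at most $(m+1)(h+1)$.*

**Proof:** Choose minimal negative assignments $x_0,\dots,x_m$ from different parts. Let $Q=Q^-\cup Q^+$, where

$$Q^-=\{x_0,\dots,x_m\},$$

$$Q^+=\{\,x_i\setminus\{v\}\ \mid\ v\in x_i\text{ and $v$ is tested on the path of }x_i\,\}.$$

The size bound is immediate. By minimality, the assignments in $Q^+$ are positive for $f$.

Suppose that a CNF with at most $m$ clauses agrees with $f$ on $Q$. Then one of its clauses is falsified by two assignments $x_i$ and $x_{i'}$. Their paths diverge at a test of some variable $v$, say with $v\in x_i\setminus x_{i'}$. Now $x_i\cap x_{i'}\subseteq x_i\setminus\{v\}\subseteq x_i$. By (1) the clause is falsified by a member of $Q^+$, a contradiction. ■

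**Theorem 3.4** *Let $\mathcal R$ be monotone, anti-monotone or unate CNF.*

*(a) For all $p\ge m$, with $\ell=1+\min\{k,\lfloor\log m\rfloor\}$,*
$$CS_{\mathcal R}(m,n,p)\le(m+1)(6\ell w+1).$$

*(b) For every integer $d\ge0$,*
$$CS_{\mathcal R}(m,n,mn^d)\le(m+1)\big(4(d+1)\,m^{1/(d+1)}+1\big).$$

*For functions that belong to the class, these certificates exclude all CNFs of size at most $m$.*

**Proof:** Let $|f|_{\mathcal R}>p$, where $p=mn^d$ in part (b).

*Case 1.* $f$ is not in the class. For monotone or anti-monotone CNF, two adjacent assignments show that $f$ changes in the forbidden direction. For unate CNF, two such pairs show that $f$ both increases and decreases in one variable. So four assignments suffice.

*Case 2.* $f$ is in the class. Negating variables preserves CNF size, so we may take $f$ to be anti-monotone. It has $M>p$ minimal negative assignments. By Lemma 3.3 it is enough to split them into more than $m$ parts with a tree of the right depth.

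For (a) let $W=\min\{n,\lceil2w\rceil\}$, so that $\max\{2,w\}\le W\le3w$. We have $W^{k+1}>m$, because both $n^{k+1}$ and $(2w)^{k+1}$ exceed $m$. We also have $W^{1+\lfloor\log m\rfloor}>m$. Hence $W^\ell>m$. Moreover, by (2),

$$M(W/n)^{\ell-1}>p(w/n)^k\ge m.$$

Lemma 3.2 with $j=\ell$ gives a suitable tree of depth at most $6\ell w$.

For (b) let $W=\lfloor m^{1/(d+1)}\rfloor+1$. If $W>n$, test all the variables. Otherwise apply Lemma 3.2 with $j=d+1$, noting that $W^{d+1}>m$ and $M(W/n)^d>m$. In both cases the depth is at most $2(d+1)W\le4(d+1)m^{1/(d+1)}$. ■

Complementing the function gives the same bounds for the corresponding DNF classes. Taking $d=\lfloor\log m\rfloor$ shows that a quasi-polynomial expansion gives certificates of size $O(m\log m)$.

**Remark 3.1** Comparing a set of concepts with its majority vector is a familiar device in query learning; see Hegedűs (1995). Lemma 3.2 is related to the tree version of the Sauer–Shelah lemma (Bhaskar, 2021). That version supplies a complete binary tree of depth about $\log_n M$, whereas we need deeper, unbalanced trees with many more leaves. The way pairs are separated in Lemma 3.3 resembles the non-clashing condition of Kirkpatrick, Simon, and Zilles (2019).

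## 4 Certificates for Horn CNF

We first recall the known bound.

**Theorem 4.1** (Arias et al., 2004, Theorem 5.1) *If $p\ge m(n+1)$ then $CS_{Horn}(m,n,p)\le\binom{m+1}{2}+m+1$.*

The construction of Section 3 does not apply directly. Removing a variable from an assignment may falsify a clause that has this variable as its consequent. We can avoid the problem by fixing all possible consequents, at an exponential price in $p$.

**Theorem 4.2** *For every integer $d\ge0$,*

$$CS_{Horn}(m,n,2^m mn^d)\le(m+1)\big(4(d+1)\,m^{1/(d+1)}+1\big).$$

**Proof:** Let $|f|_{Horn}>2^m mn^d$. Let $H$ be the set of variables $v$ for which there is a positive assignment $y$ with $y\setminus\{v\}$ negative.

*Case 1.* $f$ is not Horn. Two positive assignments and their negative intersection form a certificate.

*Case 2.* $|H|>m$. Take the pairs $y$, $y\setminus\{v\}$ for $m+1$ variables $v\in H$. A consistent CNF must contain each of these variables as a positive literal. If it is Horn, it therefore has more than $m$ clauses.

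*Case 3.* $f$ is Horn and $|H|\le m$. For each $\rho\subseteq H$ the function $f_\rho(x)=f((x\setminus H)\cup\rho)$ is anti-monotone. We obtain a CNF for $f$ by taking the clauses of every $f_\rho$ and adding to each the literals that express $x\cap H\ne\rho$. Hence some $f_\rho$ has size greater than $mn^d$.

Let $Q$ be the certificate for $f_\rho$ from Theorem 3.4(b). Then $\{(x\setminus H)\cup\rho\mid x\in Q\}$ is a certificate for $f$. Indeed, a CNF consistent with $f$ on this set restricts to a CNF, with no more clauses, that is consistent with $f_\rho$ on $Q$. ■

Section 7 shows that an exponential price cannot be avoided.

## 5 Learning from entailment

In learning from entailment an example is a clause, labeled according to whether the function implies it. Define $CS^{ent}_{\mathcal R}$ as in Definition 2.1, with arbitrary clauses in place of assignments. An assignment can be replaced by the clause that it alone falsifies (Arias et al., 2004, Theorem 6.2). Therefore

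$$CS^{ent}_{\mathcal R}(m,n,p)\le CS_{\mathcal R}(m,n,p). \tag{3}$$

Our upper bounds thus hold in both settings. The following property gives lower bounds in both.

**Definition 5.1** *A function $f$ is* $(m,q)$-pliable *in $\mathcal R$ if, for every set $P$ of at most $q$ positive assignments of $f$, there is a $g\in\mathcal R$ of size at most $m$ such that $g\models f$ and every member of $P$ satisfies $g$.*

**Lemma 5.1** *If $|f|_{\mathcal R}>p$ and $f$ is $(m,q)$-pliable in $\mathcal R$, then $CS^{ent}_{\mathcal R}(m,n,p)>q$.*

**Proof:** Consider a set of at most $q$ clauses. For each one that $f$ does not imply, put in $P$ a positive assignment of $f$ that falsifies it. The resulting $g$ implies none of these clauses. It implies all the others, because $g\models f$. So the set is not a certificate. ■

## 6 Certificate size lower bounds

We now match Theorem 3.4. The main step is a covering lemma for hypergraphs. Its case $j=1$ is graph coloring, which is the tool used by Arias et al. for $p<n$.

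Fix $j\ge1$ and put $\theta=j/(j+1)$. Let $E$ be a family of subsets of a finite set $V$, each with more than $j$ elements. A subset of $V$ is *free* if it includes no member of $E$. A *cover* is a family of free sets such that every subset of $V$ with at most $j$ elements is included in one of them. If $E$ is empty then $\{V\}$ is a cover.

**Lemma 6.1** *Let $|E|=t\ge1$.*

*(a) There is a cover of size at most $1+j(j+1)\,t^\theta\ln((j+2)t)$.*

*(b) There is a cover of size at most $\gamma_j t^\theta$, where $\gamma_j\ge1$ depends only on $j$.*

**Proof:** Shrink each member of $E$ to exactly $j+1$ elements, keeping repetitions. A set that is free afterwards was free before.

(a) Let $U=\bigcup E$. Elements outside $U$ can be added to every free set, so we only need to cover subsets of $U$. Let $\mathcal K$ be any nonempty family of subsets of $U$ with at most $j$ elements each. We claim that one free set includes at least a fraction $1/((j+1)t^\theta)$ of the members of $\mathcal K$.

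Delete elements from $U$ one at a time. A member of $E$ or $\mathcal K$ *survives* while none of its elements has been deleted. Suppose that some members of both families survive. Let $a(v)$ and $b(v)$ be the fractions of the surviving members of $E$ and of $\mathcal K$, respectively, that contain $v$. Then

$$\sum_v a(v)=j+1\qquad\text{and}\qquad\sum_v b(v)\le j.$$

So some $v$ has $a(v)>0$ and $b(v)\le\theta a(v)$. Delete it. The number of survivors in $E$ is multiplied by $1-a(v)$. The number in $\mathcal K$ is multiplied by at least

$$1-\theta a(v)\ \ge\ \max\Big\{(1-a(v))^\theta,\ \frac1{j+1}\Big\},$$

using Bernoulli's inequality. In particular $\mathcal K$ always has a survivor.

Stop when $E$ has no survivor, so that the remaining set is free. Just before the last deletion, at least a fraction $1/t$ of $E$ survives. Hence at least a fraction $t^{-\theta}$ of $\mathcal K$ survives at that point. The last deletion loses a factor of at most $j+1$, which proves the claim.

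There are at most $(|U|+1)^j\le((j+2)t)^j$ sets to cover. Apply the claim repeatedly to those not yet covered, as in greedy set covering (Lovász, 1975). After more than $(j+1)t^\theta\cdot j\ln((j+2)t)$ rounds none is left.

(b) By (a) there is a $B$, depending only on $j$, such that any family of $t'\ge0$ sets has a cover of size at most $1+Bt'$. Color the elements of $V$ independently and uniformly with $L=j\lceil t^{1/(j+1)}\rceil$ colors. For each set $J$ of $j$ colors, let $V_J$ consist of the elements whose color is in $J$.

Every subset of $V$ with at most $j$ elements lies in some $V_J$. The expected number of members of $E$ inside $V_J$ is $t(j/L)^{j+1}\le1$. Cover each $V_J$ separately, with respect to the members of $E$ inside it. The union of these covers is a cover for $V$. Its expected size is at most

$$\binom Lj(1+B)\le(2j)^j(1+B)\,t^\theta.\qquad ■$$

The hard function consists of several copies of a threshold function. An address selects the copy, and extra clauses ensure that a positive example constrains only one copy.

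**Theorem 6.2** *Let $\mathcal R$ be monotone, anti-monotone, unate or Horn CNF, and let $m\le p\le2^{n/4}$. Then*

$$CS^{ent}_{\mathcal R}(m,n,p)\ \ge\ mw\cdot\max\Big\{c_k,\ \frac{c'}{\log^7(2m)}\Big\},$$

*where $c_k>0$ depends only on $k$, and $c'>0$ is an absolute constant.*

**Proof:** All expressions in the proof are anti-monotone, and hence also unate and Horn. The monotone case follows by negating the variables.

Let $j\le k+1$ attain the maximum in Definition 2.2. Then $w^j=\min\{m,\ mn^j/p\}$.

*Case 1.* $j>\log m$ or $w<64j$. If $j>\log m$ then $w<2$. Otherwise $w<64\min\{k+1,\log m\}$. In both situations it suffices to prove a lower bound of $m+1$.

Since $\binom n{\lfloor n/2\rfloor}>2^{n/4}$, there is an anti-monotone $f$ of size greater than $p$. Consider at most $m$ example clauses. For each non-tautological one that $f$ implies, choose a prime implicate of $f$ contained in it. The conjunction of these prime implicates has size at most $m$ and is implied by $f$. It therefore labels all the examples as $f$ does.

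*Case 2.* $j\le\log m$ and $w\ge64j$. In particular $n\ge64j$. Let $V$ be a set of $\lceil n/2\rceil$ variables. Let $r\ge0$ be least such that $u=2^r$ satisfies $u\binom{|V|}j>p$. We claim that

$$u\le m(4j/w)^j\le m/16. \tag{4}$$

If $u=1$, the first inequality follows from $w^j\le m$. Otherwise minimality of $r$ gives $u\le2p(2j/n)^j$, and we use $p/n^j\le m/w^j$. The second inequality follows from $w\ge64j$.

By (4), $2r\le n/2-8$. So there is room outside $V$ for address variables $a_i^0,a_i^1$, where $1\le i\le r$. For $\sigma\in\{0,1\}^r$ put $A_\sigma=\{a_1^{\sigma_1},\dots,a_r^{\sigma_r}\}$. Let $f$ consist of the clauses

$$a_i^0a_i^1\to\texttt{false}\qquad(1\le i\le r),$$

$$A_\sigma\cup(V\setminus K)\to\texttt{false}\qquad(\sigma\in\{0,1\}^r,\ K\subseteq V,\ |K|=j).$$

No antecedent includes another, so $f$ has size $r+u\binom{|V|}j>p$. Define

$$\gamma=\min\{\gamma_j,\ j(j+1)\ln((j+2)m^2)\},\qquad q=\frac{mw}{16j\gamma^2}.$$

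Then $\gamma\ge1$ and $q\le m^2$. We show that $f$ is $(m,q)$-pliable.

Let $P$ be a set of at most $q$ positive assignments. Because of the first $r$ clauses, each $y\in P$ includes $A_\sigma$ for at most one $\sigma$. If it includes one, the remaining clauses force $|V\setminus y|>j$. Put

$$E_\sigma=\{\,V\setminus y\ \mid\ y\in P,\ A_\sigma\subseteq y\,\},$$

so that $\sum_\sigma|E_\sigma|\le q$. By Lemma 6.1, $E_\sigma$ has a cover $\mathcal Z_\sigma$ of size at most $1+\gamma|E_\sigma|^\theta$. Let $g$ consist of the first $r$ clauses of $f$ and the clauses

$$A_\sigma\cup(V\setminus Z)\to\texttt{false}\qquad(\sigma\in\{0,1\}^r,\ Z\in\mathcal Z_\sigma).$$

For every $\sigma$, each $K$ lies in some $Z\in\mathcal Z_\sigma$. Hence $g\models f$. An assignment $y\in P$ could falsify a new clause only if $A_\sigma\subseteq y$ and $V\setminus y\subseteq Z$. This is impossible because $Z$ is free.

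It remains to count the clauses. By concavity, $g$ has size at most $r+u+\gamma u^{1-\theta}q^\theta$. By (4) we have $r+u\le m/8$ and $(m/u)^{1/j}\ge w/(4j)$. The latter gives

$$q\ \le\ \frac{m\,(m/u)^{1/j}}{(2\gamma)^{1+1/j}},$$

which is equivalent to $\gamma u^{1-\theta}q^\theta\le m/2$. So $g$ has at most $m$ clauses.

Lemma 5.1 now gives $CS^{ent}_{\mathcal R}(m,n,p)>q$. The factor $16j\gamma^2$ is bounded in terms of $k$ because $j\le k+1$. It is $O(\log^7(2m))$ because $j\le\log m$. ■

Together with Theorem 3.4 and (3), this gives the main result for these classes.

**Corollary 6.3** *Let $\mathcal R$ be monotone, anti-monotone or unate CNF, and let $m\le p\le2^{n/4}$. Both $CS_{\mathcal R}(m,n,p)$ and $CS^{ent}_{\mathcal R}(m,n,p)$ equal $mw$ up to a factor depending only on $k$. They also equal $mw$ up to a factor $O(\log^7(2m))$, uniformly in $k$.*

**Example 6.1** If $p<n$ then $w=m$, and if $p=m\ge n$ then $w=n$. These are the two cases treated by Arias et al. For an intermediate case take $m=\sqrt n$ and $p=n^a$. The certificate size has order $m^2$ up to $a=1$. It falls to $m^{3/2}$ at $a=5/4$ and stays there until $a=2$. It then falls to $m^{4/3}$ at $a=13/6$ and stays there until $a=3$.

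## 7 A quadratic lower bound for Horn CNF

The certificates of Section 3 are small because one positive example, lying just below a negative example, separates it from many others. We now build a Horn function in which no positive example does this. Its assignments describe partial knowledge of a codeword, and its clauses fill in erasures. Every incomplete state that is closed under these clauses is missing almost half of a fixed collection of parity values.

We use the following consequence of the existence of bipartite expanders with constant degrees (Sipser and Spielman, 1996). Expansion by more than half the left degree guarantees a unique neighbor.

**Lemma 7.1** *There are constants $\delta>0$, $\Delta$ and $N_0$ with the following property. For every even $N\ge N_0$ there are $N/2$ subsets of $\{1,\dots,N\}$, called* checks, *each of size at most $\Delta$, such that every nonempty set of at most $\delta N$ positions meets some check in exactly one position.*

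We amplify the fraction $\delta$ by grouping positions into blocks and taking all parities within each block. This method comes from constructions of small-bias spaces and low-rate codes (Naor and Naor, 1993; Alon et al., 1992).

**Lemma 7.2** *Let $0<\eta\le1/2$, $D=\lceil\delta^{-1}\ln(2/\eta)\rceil$ and $G=\lceil6N/\eta\rceil$. There are $G$ tuples of $D$ positions, called* blocks, *such that every set of more than $\delta N$ positions meets all but at most $\eta G$ of them.*

**Proof:** Choose all entries independently and uniformly. A block misses a fixed set of more than $\delta N$ positions with probability at most $e^{-\delta D}\le\eta/2$. By the Chernoff bound, more than $\eta G$ blocks miss it with probability at most $e^{-\eta G/6}\le e^{-N}$. There are at most $2^N$ sets, so some choice works for all of them. ■

**Theorem 7.3** *There is an absolute constant $C$ with the following property. Let $4\le m\le p$ and $0<\eta\le1/2$, and suppose that*

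$$\eta^{-C}\log p\le\min\{m,n\}.$$

*Then some Horn function on $n$ variables has CNF size greater than $p$ and is $(m,\ m^{2-2\eta}/64)$-pliable in Horn CNF. Consequently $CS^{ent}_{Horn}(m,n,p)>m^{2-2\eta}/64$.*

**Proof:** Let $N$ be the least even integer with $N\ge N_0$ and $2^{N/2}>p$. Fix checks and blocks as in Lemmas 7.1 and 7.2. A *codeword* is a vector $z\in\mathbb F_2^N$ whose entries sum to zero on every check. There are at least $2^{N/2}$ codewords.

*The function.* We use two kinds of *forms*, each taking a value in $\mathbb F_2$ on a codeword $z$.

- Each position $i$ is a form, with value $z_i$.
- For each of the $G$ blocks $I=(i_1,\dots,i_D)$ and each $\alpha\in\mathbb F_2^D$ there is a *block form* $(I,\alpha)$, with value $\sum_s\alpha_sz_{i_s}$.

For every form $\phi$ there are two propositional variables, $[\phi=0]$ and $[\phi=1]$. An assignment *knows* $\phi$ if it contains at least one of them. By the *rule* $\phi_1,\dots,\phi_t\Rightarrow\psi$ we mean the $2^t$ Horn clauses

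$$[\phi_1=b_1]\cdots[\phi_t=b_t]\to[\psi=b_1+\dots+b_t]\qquad(b_1,\dots,b_t\in\mathbb F_2).$$

Let $T$ be the Horn expression with the following clauses.

1. For each form $\phi$, the clause $[\phi=0][\phi=1]\to\texttt{false}$.
2. For each check and each position $i$ in it, the rule deriving $i$ from the other positions of the check.
3. For each block $I$ and all $\alpha,\beta\in\mathbb F_2^D$, the rule $(I,\alpha),(I,\beta)\Rightarrow(I,\alpha+\beta)$.
4. For each block $I=(i_1,\dots,i_D)$ and each unit vector $e_s$, the rules $i_s\Rightarrow(I,e_s)$ and $(I,e_s)\Rightarrow i_s$.

Item 2 is the usual iterative erasure decoder (Luby et al., 2001).

The number of clauses in $T$ and the number of variables are both $O(N+G4^D)$. This is at most $c_1\eta^{-c_2}\log p$ for absolute constants $c_1$ and $c_2$. Since $\eta\le1/2$, we can choose $C$ so that both numbers are at most $\min\{m,n\}/4$. Any remaining variables are left unused.

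Let $f$ be true exactly on the assignments that satisfy $T$ and fail to know some position. Then $f$ is Horn. It is represented by $T$ together with the clauses $[1=b_1]\cdots[N=b_N]\to\texttt{false}$ for all $b\in\mathbb F_2^N$.

*The function is large.* For a codeword $z$, let $x_z$ be the assignment that records the true value of every form on $z$. It satisfies $T$ and is negative for $f$.

For distinct codewords $z$ and $z'$, the intersection $x_z\cap x_{z'}$ satisfies $T$. It does not know any position where $z$ and $z'$ differ, so it is positive for $f$. By (1), no clause in a CNF for $f$ is falsified by both $x_z$ and $x_{z'}$. Hence $f$ needs at least $2^{N/2}>p$ clauses.

*Positive assignments know few forms.* Let $y$ be positive for $f$. Its set of unknown positions is nonempty. By item 2, this set meets no check in exactly one position. It therefore has more than $\delta N$ elements, and it meets all but a fraction $\eta$ of the blocks.

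For a block $I$, consider the set of $\alpha$ such that $y$ knows $(I,\alpha)$. By item 3 this set is empty or a subspace. If $I$ contains an unknown position, then by item 4 the set omits a unit vector, so it has at most $2^{D-1}$ elements. Thus for a uniformly random block form $\phi$,

$$\Pr[\,y\text{ knows }\phi\,]\ \le\ \eta+\frac{1-\eta}2\ =\ \frac{1+\eta}2\ =:\ \lambda. \tag{5}$$

In contrast, an assignment that satisfies $T$ and is negative for $f$ knows every position. By items 3 and 4 it knows every form.

*The function is pliable.* Let $P$ be a set of at most $q=m^{2-2\eta}/64$ positive assignments. If $P$ is empty take $g=\texttt{false}$. Otherwise draw independent uniform block forms $\phi_1,\phi_2,\dots$. Label each node $b=b_1\cdots b_i$ of the infinite binary tree by the set

$$s_b=\{[\phi_1=b_1],\dots,[\phi_i=b_i]\}.$$

Call $b$ *occupied* if $s_b\subseteq y$ for some $y\in P$. The occupied nodes form a subtree containing the root. Let $X$ be their number.

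By item 1, each $y\in P$ occupies at most one node at depth $i$. By (5), it does so with probability at most $\lambda^i$. Put $h=\lfloor\log m\rfloor-2$, so that $m/8<2^h\le m/4$. Counting all nodes of depth less than $h$, we get

$$\mathbb E[X]+1\ \le\ 2^h+q\sum_{i\ge h}\lambda^i\ =\ 2^h+\frac{q\lambda^h}{1-\lambda}.$$

Here $1-\lambda\ge1/4$ and $\lambda^h=(1+\eta)^h/2^h\le8m^{2\eta-1}$. Therefore

$$\mathbb E[X]+1\ \le\ m/4+32\,q\,m^{2\eta-1}\ =\ 3m/4.$$

Fix the forms so that $X+1\le3m/4$. Exactly $X+1$ unoccupied nodes have an occupied parent. Let $g$ consist of $T$ and the clause $s_b\to\texttt{false}$ for each such node $b$. Then $g$ has at most $m$ clauses, and every member of $P$ satisfies it.

Finally, let $x$ be negative for $f$. If $x$ falsifies $T$, it falsifies $g$. Otherwise $x$ knows every form, and its values determine an infinite path with $s_b\subseteq x$ at every node. This path leaves the finite occupied subtree. So $x$ falsifies one of the added clauses. Hence $g\models f$, and the bound on certificates follows from Lemma 5.1. ■

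**Corollary 7.4** *The following statements hold for both $CS_{Horn}(m,n,p)$ and $CS^{ent}_{Horn}(m,n,p)$, where $4\le m\le p$.*

*(a) If $\log p\le\min\{m,n\}/(\log m)^C$, the certificate size exceeds $m^2/256$.*

*(b) There is an absolute constant $c>0$ such that, for every polynomial $p(m,n)\ge m(n+1)$ and all sufficiently large $n$, the certificate size is $\Theta(m^2)$ throughout $\log^2n\le m\le2^{n^c}$. The implied constants are absolute.*

*(c) For $0<\epsilon\le1$, if $\log p\le(\epsilon/2)^C\min\{m,n\}$, the certificate size exceeds $m^{2-\epsilon}/64$.*

**Proof:** For (a) take $\eta=1/\log m$, and for (c) take $\eta=\epsilon/2$. For (b) take $c=1/(C+2)$. Since $\log p=O(\log m+\log n)$, the hypothesis of (a) holds throughout the stated range once $n$ is large. The upper bound is Theorem 4.1. ■

For $m\le n\le2^m$, part (c) and Theorem 4.2 locate the change in behavior. Certificates remain nearly quadratic while $\log p$ is a small enough multiple of $m$. They have size $O(m^{3/2})$ once $\log p\ge3m$.

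Pliability also limits learners with stronger queries. An *entailment query* asks whether the target implies a given clause. A *closure query* (Arias, Balcázar, and Tîrnăucă, 2017) returns the least positive assignment that includes a given assignment. We let it report failure if there is none.

**Corollary 7.5** *Under the hypotheses of Corollary 7.4(a), consider a deterministic algorithm that learns Horn CNF of size at most $m$. It may use membership, entailment and closure queries, and equivalence queries with arbitrary CNFs of size at most $p$. Then it asks more than $m^2/256$ queries on some target.*

**Proof:** Answer according to the function $f$ of Theorem 7.3 with $\eta=1/\log m$. No hypothesis equals $f$, so every equivalence query receives a counterexample.

For each query record at most one positive assignment of $f$. This is the queried assignment or counterexample if it is positive, a witness to a failed entailment, or the returned closure. After at most $m^2/256$ queries, pliability gives a Horn CNF $g\models f$ of size at most $m$ that accepts all recorded assignments. Every answer given so far is correct for the target $g$, and no equivalence query has been answered `Yes`. ■

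Taking $m=\lfloor2^{n^c}\rfloor$ rules out $m^{2-\epsilon}\mathrm{poly}(n)$ queries for every polynomial $p$. With unrestricted hypotheses, the halving algorithm needs only $O(mn)$ queries. So the quadratic cost comes from the form of the hypotheses.

## 8 Conclusion

Larger hypotheses affect monotone and Horn expressions very differently. For monotone and unate CNF, a suitable polynomial expansion brings the exponent of $m$ arbitrarily close to 1. For Horn CNF with $\log^2n\le m\le2^{n^c}$, the quadratic construction is optimal up to a constant under every polynomial expansion $p\ge m(n+1)$. The table collects the bounds, which hold for both kinds of examples.

| Class | Range | Certificate size | Source |
|---|---|---|---|
| monotone, unate | $m\le p\le2^{n/4}$, $k$ fixed | $\Theta(mw)$ | Cor. 6.3 |
| monotone, unate | $m\le p\le2^{n/4}$ | $mw$, up to $O(\log^7(2m))$ | Cor. 6.3 |
| monotone, unate | $p=mn^d$ | $O((d+1)m^{1+1/(d+1)})$ | Th. 3.4 |
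| Horn | $m\ge4$, $m(n+1)\le p\le2^{\min\{m,n\}/(\log m)^C}$ | $\Theta(m^2)$ | Th. 4.1, Cor. 7.4 |
| Horn | $p=2^m mn^d$ | $O((d+1)m^{1+1/(d+1)})$ | Th. 4.2 |

Some finer questions remain. We have not determined the polylogarithmic factor for monotone CNF when $k$ grows. In particular, we do not know whether a quasi-polynomial expansion gives certificates of size $O(m)$. For Horn CNF, the leading constant lies between $1/256$ and $1/2+o(1)$, and its value is open.

## References

Alon, N., J. Bruck, J. Naor, M. Naor, and R. M. Roth. 1992. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Transactions on Information Theory*, 38(2):509–516.

Angluin, D. 1988. Queries and concept learning. *Machine Learning*, 2(4):319–342.

Angluin, D., M. Frazier, and L. Pitt. 1992. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164.

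Arias, M., J. L. Balcázar, and C. Tîrnăucă. 2017. Learning definite Horn formulas from closure queries. *Theoretical Computer Science*, 658:346–356.

Arias, M., A. Feigelson, R. Khardon, and R. A. Servedio. 2004. Polynomial certificates for propositional classes. Technical Report 2004-8, Department of Computer Science, Tufts University. Journal version in *Information and Computation*, 2006. Theorem numbers refer to the report.

Bhaskar, S. 2021. Thicket density. *Journal of Symbolic Logic*, 86(1):110–127.

Hegedűs, T. 1995. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of the Conference on Computational Learning Theory*, pages 108–117.

Hellerstein, L. and D. Kletenik. 2013. On the gap between ess(f) and cnf_size(f). *Discrete Applied Mathematics*, 161. arXiv:1106.4247.

Hellerstein, L., D. Kletenik, L. Sellie, and R. Servedio. 2012. Tight bounds on proper equivalence query learning of DNF. In *Proceedings of the Conference on Learning Theory*. arXiv:1111.1124.

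Hellerstein, L., K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. 1996. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862.

Kirkpatrick, D., H. U. Simon, and S. Zilles. 2019. Optimal collusion-free teaching. In *Proceedings of the International Conference on Algorithmic Learning Theory*.

Lovász, L. 1975. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390.

Luby, M., M. Mitzenmacher, M. A. Shokrollahi, and D. A. Spielman. 2001. Efficient erasure correcting codes. *IEEE Transactions on Information Theory*, 47(2):569–584.

McKinsey, J. C. C. 1943. The decision problem for some classes of sentences without quantifiers. *Journal of Symbolic Logic*, 8:61–76.

Naor, J. and M. Naor. 1993. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 22(4):838–856.

Sipser, M. and D. A. Spielman. 1996. Expander codes. *IEEE Transactions on Information Theory*, 42(6):1710–1722.
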